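# A Polynomial Bound for the Plain Feasible Interior-Point Method with Step Fraction of Order $(\log n)^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest primal-dual interior-point method: compute one Newton direction with a constant centering parameter, then go a fixed fraction $\tau$ of the way to the boundary. No neighbourhood, potential function, corrector or line search is used. For linear programs and monotone linear complementarity problems with a strictly feasible starting point, we prove that this method is polynomial when $\tau$ is a sufficiently small constant multiple of $(\log n)^{-1/2}$. It reduces the gap by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations, plus a term depending on the centrality of the start. From a well-centered start it is globally Q-linearly convergent. Conversely, for every small $\tau$ we construct a symmetric positive definite problem of dimension $\exp(O(\tau^{-4}))$ on which the gap increases at some iteration, although the start is well centered. Thus the Q-linear result cannot hold without a power of $\log n$.

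**Key words.** Linear complementarity problems, linear programs, interior-point methods, ratio test, polynomial complexity, Q-linear convergence.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The *linear complementarity problem* LCP$(q,M)$ asks for vectors $x,y$ with
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\qquad x^Ty=0. \tag{1}$$
It is *monotone* if $M$ is positive semidefinite. Linear programs correspond to skew-symmetric $M$.

A common way of solving (1) is to apply Newton's method to the equations $x_iy_i=\sigma\mu$, where $\mu=x^Ty/n$, and to move a fixed fraction $\tau$ of the way to the boundary of the orthant. This step rule goes back to the early primal-dual codes, see [7]. Kanzow [2, Algorithm 4.5] uses it for the subproblems of his inexact QP-based method. He proves global Q-linear convergence for two other inner solvers. For this one, which is the one he implements, he only remarks that such methods usually have that property.

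The known polynomial bounds concern other step rules:

- Long-step path-following methods need $O(n\log(1/\varepsilon))$ iterations, but cut the step so as to stay in a neighbourhood of the central path [6, 12]. The methods in [1, 4, 11] also enforce a neighbourhood.
- Potential reduction methods choose the step so as to decrease a potential [5].
- Closest to our work, Kojima, Megiddo and Mizuno [3] obtain $O(nL)$ iterations for linear programs from the ratio test alone. Their fraction is not fixed, since it shrinks with the distance to the boundary.

We know of no published polynomial bound for the basic Newton direction with a fixed fraction of larger order than $n^{-1/2}$. That is the order which the usual wide neighbourhood can absorb.

Our aim is to raise the admissible fraction to the order $(\log n)^{-1/2}$ while keeping the $O(n\log(1/\varepsilon))$ bound. For monotone problems and strictly feasible starts, Theorem 3.5 needs only
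$$\tau^2(1+\ln n)\le1\qquad\text{and}\qquad \tau\le(1-\sigma)^2/32 .$$
For linear programs the second condition becomes $\tau\le1/4$. Thus $\tau=1/4$ is covered for all linear programs with up to three million variables, and $\tau=(1-\sigma)^2/32$ for all monotone problems with $n\le10^{400}$. The constants are explicit and do not depend on the data.

A single product $x_iy_i$ may become small under this step rule. The main idea is that many of them cannot do so together. We bound the mean of the $j$ smallest products from below, for all $j$ at once. These bounds control the harmonic mean of the products, and the harmonic mean in turn preserves the bounds. The harmonic mean is a known proximity measure, see, e.g., [10], but here the algorithm never monitors it.

Theorem 5.6 shows that global Q-linear convergence can fail once $\tau$ has order $(\log n)^{-1/4}$. Our positive results do not cover infeasible starts, different primal and dual stepsizes, or the use of $\tau=0.99995$ at every iteration.

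Section 2 collects estimates for one Newton step. Section 3 states the algorithm and proves the complexity bound, which Section 4 applies to the subproblems of [2]. Section 5 contains the counterexample, and Section 6 lists what remains undecided.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\alpha_+=\max\{\alpha,0\}$. A pair $(x,y)>0$ with $y=Mx+q$ is *strictly feasible*. We put $w_i=x_iy_i$ and $\mu=\frac1n\sum_iw_i$. A superscript $+$ marks the value after one step.

## 2 Mathematical Background

Let $\kappa\ge0$ and $\chi:=1+4\kappa$. Following [5], $M$ is a *$P_*(\kappa)$-matrix* if
$$\sum_i\big(-u_i(Mu)_i\big)_+\le\chi\sum_i\big(u_i(Mu)_i\big)_+\qquad\text{for all }u\in\mathbb R^n .$$
For $\kappa=0$ this means that $M$ is positive semidefinite.

Let $M$ be such a matrix, let $(x,y)$ be strictly feasible, and let $\nu>0$. The Newton system is
$$\Delta y=M\Delta x,\qquad y_i\Delta x_i+x_i\Delta y_i=\nu-w_i\quad(i=1,\dots,n). \tag{2}$$
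It has a unique solution. Indeed, a solution of the homogeneous system has $\Delta x_i\Delta y_i=-(y_i/x_i)\Delta x_i^2\le0$ for all $i$, so it vanishes by the $P_*(\kappa)$-property.

For a stepsize $t\in[0,1]$ put
$$h=t\nu,\qquad U_i=t\Delta x_i/x_i,\qquad V_i=t\Delta y_i/y_i,\qquad \pi_i=w_iU_iV_i .$$
Then
$$U_i+V_i=\frac h{w_i}-t,\qquad w_i^+=w_i(1+U_i)(1+V_i)=(1-t)w_i+h+\pi_i. \tag{3}$$

**Lemma 2.1** *Let $\tau\in(0,1)$, and suppose that $U_i,V_i\ge-\tau$ for all $i$. Then:*

*(a) $w_i^+\ge(1-\tau^2)w_i+(1-\tau)(h-tw_i)=(1-\tau)\big[(1+\tau-t)w_i+h\big]$.*

*(b) $w_i^+\le w_i+h+h^2/(4w_i)-w_i(U_i-V_i)^2/4$. If $V_i\le0$, then $w_i^+\le w_i+h$.*

*(c) With $Z:=\sum_i(\pi_i)_+$, every index set $I$ satisfies*
$$\sum_{i\in I}\pi_i\ge-\chi Z,\qquad\text{and}\qquad Z\le\frac14\Big(h^2\sum_i\frac1{w_i}+t^2n\mu\Big).$$

**Proof.** For (a), insert $(U_i+\tau)(V_i+\tau)\ge0$ into (3).

For (b), use $(1+U_i)(1+V_i)=\big(1+\frac{U_i+V_i}2\big)^2-\frac{(U_i-V_i)^2}4$. If $V_i\le0$, then either $U_i\ge0$ and $\pi_i\le0$, or $U_i<0$ and $w_i^+\le w_i$.

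The first inequality in (c) is the $P_*(\kappa)$-property. The second follows from $4\pi_i\le w_i(U_i+V_i)^2\le h^2/w_i+t^2w_i$. □

## 3 Plain Interior-Point Algorithm

### 3.1 Statement of Algorithm

**Algorithm 3.1** *(Plain Interior-Point Method)*

*(S.0) (Initial Data) Choose $\sigma,\tau\in(0,1)$ and a strictly feasible $(x^0,y^0)$. Set $k:=0$.*

*(S.1) (Termination Criterion) Stop if $\mu_k$ is small enough.*

*(S.2) (Search Direction) Solve (2) at $(x^k,y^k)$ with $\nu=\sigma\mu_k$.*

*(S.3) (Ratio Test) Let $\hat t_k:=\sup\{t\mid(x^k,y^k)+t(\Delta x^k,\Delta y^k)\ge0\}$ and $t_k:=\min\{1,\tau\hat t_k\}$.*

*(S.4) (Update) Set $(x^{k+1},y^{k+1}):=(x^k,y^k)+t_k(\Delta x^k,\Delta y^k)$, increase $k$ by one, and go to (S.1).*

This is Algorithm 4.5 of [2] with a feasible start and constant $\sigma$. That algorithm also caps $\hat t_k$ at 2, which changes none of our proofs. In the analysis we ignore (S.1).

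All iterates are strictly feasible, and every step satisfies $U_i,V_i\ge-\tau$. Applying (3) to an index with $w_i\ge\mu$ gives
$$t\le2\tau/(1-\sigma). \tag{4}$$

For the rest of this section we assume that $M$ is a $P_*(\kappa)$-matrix and that
$$\tau\le\tfrac14,\qquad \chi\tau^2(1+\ln n)\le1. \tag{5}$$
We set
$$j_*:=\tfrac83\chi\tau^2n,\qquad \Gamma:=\max\{\chi n,\ \sqrt{\chi n}/\tau\}.$$

### 3.2 An Invariant of the Iteration

Call $\ell>0$ a *level* of $(x,y)$ if $\ell\le\sigma^2\mu/8$ and
$$\frac1{|I|}\sum_{i\in I}w_i\ \ge\ \ell\,\min\Big\{1,\frac{|I|}{j_*}\Big\}\qquad\text{for every nonempty index set }I. \tag{6}$$
Every strictly feasible point has the level $\min\{\min_iw_i,\ \sigma^2\mu/8\}$. If $j_*\le1$, then (6) reduces to $\min_iw_i\ge\ell$, the condition behind the usual wide neighbourhood.

In the next three lemmas, $\ell$ is a level of the current iterate and $t$ is the stepsize of Algorithm 3.1.

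**Lemma 3.2** *It holds that $Z\le nh^2/\ell$.*

**Proof.** The $j$th smallest product is at least the mean of the $j$ smallest. Hence (6) and (5) give
$$\sum_i\frac1{w_i}\le\frac1\ell\sum_{j=1}^n\Big(1+\frac{j_*}j\Big)\le\frac{n+j_*(1+\ln n)}\ell\le\frac{11n}{3\ell}.$$
Moreover, $t^2\mu=h^2/(\sigma^2\mu)\le h^2/(8\ell)$. Since $\frac{11}3+\frac18<4$, Lemma 2.1 (c) gives the result. □

The following lemma is the key step. A short step is harmless because its total second-order loss is small. A long step is harmless because its centering gain outweighs the loss that the ratio test permits.

**Lemma 3.3** *The number $\ell^+:=\min\{\ell+h/8,\ \sigma^2\mu^+/8\}$ is a level of the next iterate.*

**Proof.** Let $|I|=j$ and $m=\min\{1,j/j_*\}$. Let $A\ge\ell m$ be the mean of the $w_i$ over $I$. We claim that
$$A^+\ge(1-t)\ell m+h/4. \tag{7}$$

If $h\le3j\ell/(4\chi n)$, then (3), Lemma 2.1 (c) and Lemma 3.2 yield
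$$A^+\ge(1-t)A+h-\frac{\chi nh^2}{j\ell}\ge(1-t)\ell m+\frac h4 .$$

Otherwise $h>3j\ell/(4\chi n)=2\tau^2\ell j/j_*\ge2\tau^2\ell m$. Then Lemma 2.1 (a) yields
$$A^+\ge(1-\tau)\big[(1+\tau-t)\ell m+h\big]\ge(1-t)\ell m-\tau^2\ell m+\frac{3h}4\ge(1-t)\ell m+\frac h4 .$$

This proves (7). Finally, $t\ell\le t\sigma^2\mu/8\le h/8$, so $A^+\ge\ell m+h/8\ge\ell^+m$. □

**Lemma 3.4** *It holds that $h/\ell\ge2/(5\Gamma)$.*

**Proof.** If $t\ge\tau/2$, then $h/\ell\ge8t\ge4\tau\ge4/\Gamma$.

If $t<\tau/2$, the ratio test is active, so $U_i=-\tau$ or $V_i=-\tau$ for some $i$. By (3),
$$\pi_i=-\tau h-\tau(\tau-t)w_i\le-\tau^2w_i/2 .$$
On the other hand, $\pi_i\ge-\chi nh^2/\ell$ by Lemmas 2.1 (c) and 3.2, and $w_i\ge\ell\min\{1,1/j_*\}$ by (6). Therefore
$$\Big(\frac h\ell\Big)^2\ge\min\Big\{\frac{\tau^2}{2\chi n},\ \frac3{16\chi^2n^2}\Big\}\ge\frac3{16\Gamma^2}\ge\Big(\frac2{5\Gamma}\Big)^2 .\qquad\square$$

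### 3.3 Global Rate of Convergence

We can now prove our main result.

**Theorem 3.5** *Let $M$ be a $P_*(\kappa)$-matrix, let (5) hold, and suppose that $M$ is skew-symmetric or $\tau\le(1-\sigma)^2/32$. Let $(x^0,y^0)$ be any strictly feasible point, and put*
$$R_0:=\max\Big\{1,\ \frac{\sigma^2\mu_0}{8\min_iw_i^0}\Big\}.$$
*Then there is an index $k_0\le\lceil24\Gamma\ln R_0\rceil$ such that Algorithm 3.1 has the following properties:*

*(a) $\displaystyle\mu_{k+1}\le\Big(1-\frac{\sigma(1-\sigma)}{40\Gamma}\Big)\mu_k$ for all $k\ge k_0$.*

*(b) For $\varepsilon\in(0,1)$, we have $\mu_k\le\varepsilon\mu_0$ whenever*
$$k\ge k_0+\frac{40\Gamma}{\sigma(1-\sigma)}\Big(\ln\frac1\varepsilon+\ln^2(8R_0)\Big).$$
*The term $\ln^2(8R_0)$ can be omitted if $M$ is skew-symmetric or $R_0=1$.*

*In particular, $\{\mu_k\}$ converges to zero globally Q-linearly if $\min_iw^0_i\ge\sigma^2\mu_0/8$.*

**Proof.** Start from the level $\ell_0=\min\{\min_iw_i^0,\ \sigma^2\mu_0/8\}$ and update it by Lemma 3.3. At any iteration, put
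$$R=\frac{\sigma^2\mu}{8\ell}\ge1,\qquad p=\frac h{8\ell}=\frac{tR}\sigma .$$
Lemma 3.4 gives $p\ge1/(20\Gamma)$. We first show that
$$\frac{\mu^+}\mu\le1+\min\Big\{\frac p8,\frac R{32}\Big\},\qquad\text{and}\qquad\frac{\mu^+}\mu\le1-\frac{(1-\sigma)t}2\quad\text{if }R=1. \tag{8}$$
If $M$ is skew-symmetric, then $\mu^+=(1-(1-\sigma)t)\mu$, and (8) is clear. Otherwise, (3) and Lemma 3.2 give
$$\mu^+/\mu\le1-(1-\sigma)t+8t^2R .$$
Here $8t^2R=8\sigma tp$, and $t\le(1-\sigma)/16$ by (4). This proves (8).

By the definition of $\ell^+$, we have $R^+=\max\{1,\ R\,(\mu^+/\mu)/(1+p)\}$. Hence
$$\ln R^+\le(\ln R-d)_+,\qquad\text{where}\quad d:=\ln\frac{1+p}{1+p/8}<\ln8 .$$
The number $d$ increases with $p$ and is at least $7p/(8+8p)$. Thus $d\ge1/(24\Gamma)$. So $R$ never increases, and it equals 1 from a first index $k_0\le\lceil24\Gamma\ln R_0\rceil$ on. For $k\ge k_0$ we have $t=\sigma p\ge\sigma/(20\Gamma)$, and (8) proves (a).

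For (b) we bound $\mu_{k_0}$. If $M$ is skew-symmetric or $R_0=1$, then $\mu_{k_0}\le\mu_0$. In general, each step satisfies
$$\ln(\mu^+/\mu)\le d\,\ln(8R_0).$$
For $p\le48$ this follows from (8) and $(1+p/8)^2\le1+p$. For $p>48$ it follows from $d>\ln7>1$ and $\mu^+/\mu\le1+R_0/32$. The numbers $d$ of the first $k_0$ steps add up to at most $\ln R_0+\ln8$. Therefore $\ln(\mu_{k_0}/\mu_0)\le\ln^2(8R_0)$, and (b) follows from (a). □

For the largest admissible $\tau$ we have $\Gamma=O((1+\kappa)n)$, with a constant depending only on $\sigma$. (For a better dependence on $\kappa$ with a different method, see [8].)

For a linear program in standard form, let $x$ be the primal variable and $y$ the dual slack. The Newton direction then satisfies the second equation in (2) and $\Delta x^T\Delta y=0$. The skew-symmetric case used nothing else, so it applies verbatim. The self-dual embedding [13] provides a start with $R_0=1$.

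## 4 Inexact Solution of QP-Subproblems

The subproblems in [2] have the form LCP$(q,M)$ with $M=H^TH+\rho I$ and $\rho>0$. Their feasibility and inexactness conditions ask for $x\ge0$ with $\|\min\{x,Mx+q\}\|\le\varepsilon$. A centered start comes from the standard device of one artificial variable, cf. [5].

Choose positive numbers $\alpha\ge\|q\|/\rho$ and $\beta\ge\|\alpha Me+q\|_\infty$, and put
$$r=\beta e-\alpha Me-q\ge0,\qquad \hat M=\begin{pmatrix}M&r\\-r^T&0\end{pmatrix},\qquad \hat q=\begin{pmatrix}q\\ \alpha\beta+\alpha r^Te\end{pmatrix}.$$

**Corollary 4.1** *Let $\tau=\min\{(1-\sigma)^2/32,\ (1+\ln(n+1))^{-1/2}\}$. Apply Algorithm 3.1 to LCP$(\hat q,\hat M)$ from $\hat x^0=(\alpha e,1)$. The first $n$ components $x^k>0$ of the iterates satisfy $\|\min\{x^k,Mx^k+q\}\|\le\varepsilon$ whenever*
$$k\ge\frac{40\max\{n+1,\sqrt{n+1}/\tau\}}{\sigma(1-\sigma)}\ \ln\frac{(n+1)\alpha\beta(1+\|M\|)^2}{\rho\,\varepsilon^2}.$$

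**Proof.** The matrix $\hat M$ is positive semidefinite, and all initial products equal $\alpha\beta$. So Theorem 3.5 (a) holds with $k_0=0$.

The solution $x^*$ of LCP$(q,M)$ satisfies $\rho\|x^*\|^2\le-q^Tx^*$, hence $x^*\le\alpha e$. It follows that $\hat x^*=(x^*,0)$ solves the enlarged problem. Therefore
$$\rho\|x^k-x^*\|^2\le(\hat x^k-\hat x^*)^T(\hat y^k-\hat y^*)\le(n+1)\mu_k .$$
Finally, $\|\min\{x^k,Mx^k+q\}\|\le(1+\|M\|)\|x^k-x^*\|$. □

## 5 A Counterexample for Larger Step Fractions

We now show that the second condition in (5) cannot be dropped, even for symmetric positive definite $M$.

The idea is as follows. A large set of indices acts as a clock. Through a chain of gates, it makes the quotients $x_i/y_i$ of other indices oscillate, which lowers their products by a relative amount of order $\tau^2$ per step. Groups of these indices are left behind at many different scales, so that $\sum_i1/w_i$ becomes large. The clock is then disconnected. The ratio test now permits a long step, and this step increases the gap.

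### 5.1 Construction of the Problem

Fix $\sigma\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\sigma$ and may change from line to line. We choose five further constants in this order: $C_1$ large, $\eta$ small, $\tau_0\le1/400$ small, $C_2$ large, $C_3$ large. Each depends only on $\sigma$ and its predecessors. For $\tau\le\tau_0$ put
$$K=2\lceil C_1/\tau\rceil,\qquad J=\lceil C_2\tau^{-3}\rceil,\qquad G=JK,\qquad N=\lceil\exp(C_3\tau^{-4})\rceil,$$
$$\lambda_j=2^{-j},\quad L_j=\eta\tau\lambda_j,\quad \gamma_j=\sqrt{\lambda_j}/L_j,\quad D=\tau L_J,\quad \zeta=N^{-1/100},\quad \delta=N^{-2/5}.$$
We take $C_3$ so large that $2^G$, $\gamma_J$ and $1/D$ are at most $1/\zeta$.

Let $0=s_0<s_1<\dots<s_{G+1}=:s_*$ be the endpoints of consecutive *windows* of lengths $l_g=s_g-s_{g-1}$. *Phase* $j$, for $j=1,\dots,J$, consists of $K$ windows of length $L_j$. The extra window $G+1$ has length $L_J$. We count it, and the interval $[s_*,s_*+D]$, as part of phase $J$. Note that $s_*+D\le3C_1\eta$.

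We use Minty's coordinates [9]
$$a=(x-y)/2,\qquad b=(x+y)/2,\qquad\text{so that}\quad w_i=b_i^2-a_i^2 .$$
The problem is given by an affine relation $a=Qb+f$, with three kinds of indices.

*Clock.* There are $N$ indices with $a_i=0$. Let $s$ be 1 minus the mean of their $b_i$.

*Gates.* For $g=0,\dots,G$, let $a_g=\sqrt{N/2}\,p_g$. Write $X_g=(b_g+a_g)/\sqrt{2N}$ and $Y_g=(b_g-a_g)/\sqrt{2N}$. The inputs $p_g$ and the ramps $r_g$ are
$$p_0=s-s_*,\qquad p_1=s_*-Y_0-l_1,\qquad p_g=X_{g-1}-l_g\ \ (g\ge2),\qquad r_g=l_g-Y_g\ \ (g\ge1).$$

*Loads.* There are $J$ groups. The size $m_j$ of group $j$ is a multiple of $2^{G/2}$ between $N/(8\gamma_j^2)$ and $N/(4\gamma_j^2)$. Each load $i$ has a sign vector $\epsilon_i\in\{\pm1\}^{G/2}$, and all sign vectors occur equally often in each group. Let $j(m)$ be the phase of windows $2m-1$ and $2m$. For $i$ in group $j$, let
$$a_i=\sum_{m:\ j(m)\le j}\epsilon_{im}\,\gamma_{j(m)}\,(r_{2m-1}-r_{2m}).$$

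The dimension is at most $2N$, and $Q$ is strictly lower triangular. Hence the relation is equivalent to $y=Mx+q$ with $M=(I-Q)(I+Q)^{-1}$.

**Lemma 5.1** *If $\Delta y=M\Delta x$, then $\Delta x^T\Delta y\ge\sum_{\text{loads}}\Delta b_i^2$. In particular, $M$ is positive semidefinite.*

**Proof.** For each gate,
$$\Delta a_g^2+N\Delta X_g^2+N\Delta Y_g^2=N\Delta p_g^2+\Delta b_g^2 .$$
Sum over $g$ and use $N\Delta s^2\le\sum_{\text{clock}}\Delta b_i^2$. This gives
$$\sum_g\Delta a_g^2+N\sum_{g\ge1}\Delta r_g^2\le\sum_{\text{clock and gates}}\Delta b_i^2 .$$
The signs are orthogonal, and $\sum_{j'\ge j}m_{j'}\le N/(2\gamma_j^2)$. Hence $\sum_{\text{loads}}\Delta a_i^2\le N\sum_g\Delta r_g^2$. Now use $\Delta x^T\Delta y=\|\Delta b\|^2-\|\Delta a\|^2$. □

The gates satisfy $X_g-Y_g=p_g$ and $X_gY_g=w_g/(2N)$. If all $w_g$ were zero, we would have $X_g=(p_g)_+$, $Y_g=(-p_g)_+$ and, for $g\ge1$ and $s\ge0$,
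$$p_g=(\min\{s,s_*\}-s_{g-1})_+-l_g,\qquad r_g=\min\{l_g,(s-s_{g-1})_+\}.$$
We call these functions of $s$, and the resulting $a_i$, the *ideal values*. In each pair of windows of phase $j$, the ideal $|a_i|$ of a load in a group $j'\ge j$ rises linearly from 0 to $\sqrt{\lambda_j}$ and returns to 0.

### 5.2 Analysis of the Iterates

For each index, the Newton equation (2) gives
$$b\Delta b=a\Delta a+\tfrac{\nu-w}2,\qquad b\Delta x=x\Delta a+\tfrac{\nu-w}2,\qquad b\Delta y=-y\Delta a+\tfrac{\nu-w}2. \tag{9}$$
Since $x,y\le2b$ and $|a|\le b$, it follows that
$$\frac{\Delta x}x\ge\frac{\Delta a}b-1,\qquad\frac{\Delta y}y\ge-\frac{\Delta a}b-1,\qquad\frac{|U-V|}2\ge t\Big(\frac{|\Delta a|}b-\frac{|\nu-w|}{2w}\Big). \tag{10}$$
In particular, the stepsize of Algorithm 3.1 satisfies
$$t\ge\tau\big/\big(1+\max_i|\Delta a_i|/b_i\big). \tag{11}$$

Let $z^0$ be the feasible point with all $w_i=1$, obtained recursively from $b_i=\sqrt{1+a_i^2}$. Let $z^1$ be its successor. On the segment $[z^0,z^1]$ we have $U_i+V_i\le0$, so all products lie in $[(1-\tau)^2,1]$.

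A *run* is a sequence generated by Algorithm 3.1 from a point of this segment, with $z^0$ put in front. Thus only its first step may be shortened. We will derive a contradiction from the following hypothesis.

**(H)** *The gap is nonincreasing along every run.*

Assume (H) until the end of the proof of Lemma 5.5. Call an iterate *early* if it and all its predecessors have $s\le s_*+D$.

All clock indices have $b_i=1-s$, so $\Delta s=((1-s)^2-\nu)/(2(1-s))$. Also $(1-t)\mu\le\mu^+\le\mu$. Since $\eta$ is small, induction shows that early iterates satisfy
$$\frac{1-\sigma}4\le\Delta s\le\frac12,\qquad \sum t\le\frac1{10},\qquad \frac\sigma2\le\nu\le\sigma . \tag{12}$$
The sum is over all steps between early iterates. Between two early iterates, $\nu/\Delta s$ changes by at most $C$ times the change of $s$.

**Lemma 5.2** *At every early iterate:*

*(a) $\zeta\le w_g\le1/\zeta$ for all gates.*

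*(b) The numbers $p_g,X_g,Y_g,r_g$ and the $a_i$ of the loads are within $\delta$ of their ideal values.*

*(c) $|\Delta p_g|\le1$. The loads satisfy $|\Delta a_i|\le C\gamma_j$ in phase $j$, and $|\Delta a_i|\le\delta$ if $s\ge s_G+2\zeta$.*

*(d) If $s$ has distance at least $2\zeta$ from all window endpoints, then the $\Delta p_g$ and the $\Delta a_i$ of the loads are within $\delta$ of $\Delta s$ times the derivatives of the ideal values.*

**Proof.** We first derive (b)–(d) from (a). Each gate adds a position error of $\min\{X_g,Y_g\}\le(\zeta N)^{-1/2}$, and later gates do not amplify it. Passing to the loads multiplies the total error by at most $G\gamma_J\le\zeta^{-2}$. This proves (b), using only the upper bound in (a).

Put $\theta_g=X_g/(X_g+Y_g)$. By (9),
$$\Delta X_g=\theta_g\Delta p_g+\omega_g,\qquad\Delta Y_g=-(1-\theta_g)\Delta p_g+\omega_g,\qquad|\omega_g|\le\frac1{\zeta b_g\sqrt N}\le\frac{\zeta^{-3/2}}{\sqrt N}. \tag{13}$$
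Call gate $g\ge1$ *exceptional* if $|s-s_g|<2\zeta$, and gate 0 exceptional if $|s-s_*|<2\zeta$. At most one gate is exceptional. Every other gate has $|p_g|\ge\zeta$, and its $\theta_g$ is within $\zeta^{-3/2}N^{-1/2}$ of its ideal value 0 or 1.

Propagating (13) along the chain gives (d), with errors at most $2\zeta^{-9/2}N^{-1/2}\le\delta$. It also gives $|\Delta p_g|,|\Delta r_g|\le1$, and it shows that the windows at distance at least $2\zeta$ from $s$ contribute at most $\delta$ in total to $\Delta a_i$. This proves (c).

We prove (a) by induction along the run. By (13), $\Delta p_g\ge-\sum_{g'<g}|\omega_{g'}|$. Of two distinct gates at least one is not exceptional, so $b_gb_{g'}\ge\zeta^{3/2}\sqrt{N/2}$. Hence
$$\Delta a_g/b_g\ge-\zeta^{-7/2}N^{-1/2}\ge-1,$$
and (10) gives $U_g\ge-2t$.

Put $v=(-V_g)_+\le\tau$. Since also $U_g+V_g\ge-t$, we obtain $1+U_g\ge(1+v)(1-2t)$. Moreover $(1+v)^{1+2\tau}(1-v)\ge1$, because
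$$2\tau\ln(1+v)\ge\tfrac85v^2\ge-\ln(1-v^2).$$
So each step multiplies $x_g^{2\tau}w_g$ by at least $1-4t$. By (12), the product of these factors is at least $1/2$.

Lemma 2.1 (b) gives $w_g^+\le w_g+t/\zeta$. With (12), this proves the upper bound in (a) at the next early iterate. Then (b) gives $x_g,y_g\le\sqrt{2N}$ there and at $z^0$. In particular, $x_g\ge1/\sqrt{2N}$ at $z^0$. Consequently $w_g\ge\frac12(2N)^{-2\tau}\ge\zeta$. □

**Lemma 5.3** *At early iterates of phase $j$, all loads satisfy $w_i\ge c\eta^2\lambda_j$. Moreover, some run has an early iterate with $s=s_*+D$.*

**Proof.** Put $\phi=c'\eta^2\lambda_j$, with a small $c'$ depending only on $\sigma$. Since $\lambda_j$ decreases with $j$, it suffices to show that $w_i\ge\phi$ implies $w_i^+\ge\phi$.

This is clear if $w_i\ge2\phi$. Otherwise $\nu-w_i\ge\sigma/4$. From $\pi_i\ge-t^2\Delta a_i^2$ and from Lemma 2.1 (a), respectively, we get
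$$w_i^+-w_i\ge t\big(\sigma/4-Ct\gamma_j^2\big)\qquad\text{and}\qquad w_i^+-w_i\ge\sigma t/8-2\tau^2\phi .$$
The first bound is nonnegative if $t\le c\gamma_j^{-2}=c\eta^2\tau^2\lambda_j$. The second is nonnegative for all larger $t$, provided that $c'$ is small.

At early iterates, all $b_i$ are therefore bounded away from zero and all $\Delta a_i$ are bounded. By (11) and (12), the run through $z^1$ eventually has $s>s_*+D$.

The map $T$ that performs one iteration is continuous. Hence so is the curve
$$\xi\mapsto T^{\lfloor\xi\rfloor}\big(z^0+(\xi-\lfloor\xi\rfloor)(z^1-z^0)\big),\qquad\xi\ge0 .$$
The first point of this curve with $s=s_*+D$ is an early iterate of a run. □

From now on we consider this run, up to the iterate with $s=s_*+D$. Note that all loads have $b_i\ge\delta$.

**Lemma 5.4** *Once $s\ge s_G$, the loads of group $j$ satisfy $w_i\le3\lambda_j$.*

**Proof.** We first bound the steps from above. Let $s$ lie in window $g$ of phase $j$, and put $\hat s=s_{\min\{g+1,G+1\}}$. Consider $Y_g+Y_{g+1}$ if $g<G$, and $Y_0$ otherwise. From this window on, that quantity has the ideal value $(\hat s-s)_+\le2L_j$. It loses at most the fraction $\tau$ in one step. Hence
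$$\min\{s^+,\hat s\}-s\le2\tau L_j+5\delta .$$
For $g\le G$ this forces $s^+<\hat s$, and in any case $s^+\le s_*+D$. So throughout phase $j$,
$$s^+-s\le4\tau L_j,\qquad t\le C\tau L_j .$$
Thus the middle third of each window $g\le G$ contains at least $c/\tau$ iterates. Lemma 5.3 gives $h/w_i\le C\tau^2/\eta\le1$ for all loads. By Lemma 2.1 (b),
$$w_i^+\le\big(1-(U_i-V_i)^2/4\big)w_i+2t. \tag{14}$$

Next consider an iterate in the middle third of a window $g\le G$ of phase $j$. Lemma 5.2 gives the following bounds:

- The gates $0,\dots,g$ have $|p|\ge L_j/4$ and $|\Delta p|\le1$.
- The later gates have $|p|\ge\zeta$ and $|\Delta p|\le\delta$.
- The loads of groups $j'\ge j$ have $\sqrt{\lambda_j}/4\le|a_i|\le\sqrt{\lambda_j}$ and $c\gamma_j\le|\Delta a_i|\le\gamma_j$.
- The other loads have $|\Delta a_i|\le\delta\le b_i$.

So (11) gives $t\ge c\tau L_j$. If a load of a group $j'\ge j$ has $w_i\le5\lambda_j$, then $b_i\le3\sqrt{\lambda_j}$. Since $\tau$ is small relative to $\eta$, (10) yields
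$$|U_i-V_i|\ge t\Big(\frac c{L_j}-\frac C{\eta^2\lambda_j}\Big)\ge c\tau .$$

Suppose that this load enters phase $j$ with $w_i\le4\lambda_j$, as it does for $j=1$. The terms $2t$ of phase $j$ add up to at most $CC_1\eta\lambda_j\le\lambda_j$. Hence $w_i\le5\lambda_j$ throughout the phase. At least $cK/\tau$ of the factors in (14) are at most $1-c\tau^2$. Their product is at most $e^{-cC_1}\le1/4$.

The load therefore ends the phase with $w_i\le2\lambda_j=4\lambda_{j+1}$. For $j=J$ this bound holds as soon as $s\ge s_G$. By induction, group $j$ ends phase $j$ with $w_i\le2\lambda_j$. The later phases add at most $\sum_{j'>j}\lambda_{j'}\le\lambda_j$. □

It remains to show that gate 0 eventually stops restricting the step.

**Lemma 5.5** *There is an iterate with $|s-s_*|\le D$ and $\Delta y_0\ge-Cy_0$.*

**Proof.** In this proof, letters without subscript refer to gate 0. Let $k_1$ and $k_2$ be the first iterations with $s_*-s\le N^{-1/6}$ and $s_*-s\le N^{-1/3}$, respectively. Since $Y^+\ge(1-\tau)Y$, Lemma 5.2 (b) shows that
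$$k_2-k_1\ge c(\ln N)/\tau ,$$
and that $s<s_*$ at $k_2$.

Before $k_2$ we have $y\Delta a=NY\Delta s\ge cN^{2/3}$, so $\Delta y<0$ by (9). Hence $w\le2$ at $k_1$, by Lemma 2.1 (b).

For $k_1\le k<k_2$, the ratio $\Delta a/b=\Delta s/(X+Y)$ lies between $c/(s_*-s)$ and $1/(s_*-s)$. The corresponding ratios of all other indices are at most $1/\zeta$ in absolute value, and so is $|\nu-w|/(2w)$. Thus (11) and (10) give $|U-V|\ge c\tau$, and
$$w^+\le(1-c\tau^2)w+t/\zeta .$$
At $k_2$ we obtain
$$w\le2N^{-c\tau}+CN^{-1/6}/\zeta\le D^2 .$$
The last inequality holds for large $C_3$, because $\ln(1/D)=O(\tau^{-3})$ and $\tau\ln N\ge C_3\tau^{-3}$.

If $\Delta y\ge0$ at $k_2$ or at a later iterate, we are done. Otherwise Lemma 2.1 (b) gives $w^+\le w+(s^+-s)\nu/\Delta s$ for all remaining steps. Summing, we find at the final iterate that
$$w\le D^2+(D+N^{-1/3})\Big(\frac\nu{\Delta s}+CD\Big)\le\frac{D\nu}{\Delta s}+CD^2 .$$
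There $x\ge2a=\sqrt{2N}\,D$, so $y\Delta a\le w\Delta s/(2D)$. By (9),
$$0<-2b\Delta y\le w\Big(\frac{\Delta s}D+1\Big)-\nu\le CD .$$
Positivity of the third expression implies $w\ge cD$. Since $2by\ge w$, we conclude that $-\Delta y/y\le C$. □

**Theorem 5.6** *For each $\sigma\in(0,1)$ there are $\tau_0,C_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ there exist a symmetric positive definite matrix $M$ of order $n\le\exp(C_0\tau^{-4})$, a vector $q$, and a strictly feasible start with $\min_iw_i^0\ge\mu_0/2$, such that Algorithm 3.1 has $\mu_{k+1}>\mu_k$ for some $k$.*

**Proof.** Assume (H), and consider the iterate from Lemma 5.5. By (9), $y_0(\Delta a_0-Cb_0)\le1/2$. Here $\Delta a_0\ge c\sqrt N$ and $b_0\le3D\sqrt N$, so $y_0\le C/\sqrt N$. Hence
$$1-\theta_0=y_0/(2b_0)\le C(\zeta N)^{-1/2},$$
and (13) gives $|\Delta p_g|\le\delta$ for all $g\ge1$.

Thus every index other than gate 0 has $|\Delta a_i|/b_i\le1$. Gate 0 has $\Delta x_0\ge-x_0$ and $\Delta y_0\ge-Cy_0$. By (10), the stepsize satisfies $t\ge c\tau$.

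At this iterate all loads have $|a_i|,|\Delta a_i|\le\delta$. At least $J/2$ groups have $\lambda_j\le\sigma/12$. For their loads, Lemma 5.4, (9) and (12) give $\Delta b_i\ge c/\sqrt{\lambda_j}$. Since $m_j\ge N\eta^2\tau^2\lambda_j/8$, Lemma 5.1 yields
$$\Delta x^T\Delta y\ge c\eta^2\tau^2NJ .$$
Therefore, for large $C_2$,
$$n(\mu^+-\mu)=t\big(t\,\Delta x^T\Delta y-(1-\sigma)n\mu\big)\ge tN\big(c\eta^2C_2-2\big)>0 .$$
This contradicts (H). So the gap increases at some iteration from some start in $[z^0,z^1]$. This start has $\min_iw_i\ge\mu/2$.

It remains to make $M$ symmetric positive definite. Lemma 5.1 shows that $\|Q\|\le1$. Multiply $Q$ by a factor slightly below 1, and adjust $f$ so that the start stays feasible. Finitely many iterates depend continuously on the data, so the increase persists. Now put
$$\tilde Q=\frac12\begin{pmatrix}Q+Q^T&Q-Q^T\\Q^T-Q&-Q-Q^T\end{pmatrix},\qquad \tilde f=\begin{pmatrix}f\\-f\end{pmatrix}.$$
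The matrix $\tilde Q$ is symmetric. It maps $(u,u)$ to $(Qu,-Qu)$ and $(u,-u)$ to $(Q^Tu,Q^Tu)$, so $\|\tilde Q\|<1$. Hence $(I-\tilde Q)(I+\tilde Q)^{-1}$ is symmetric positive definite.

By (9) and the uniqueness of the Newton direction, the points $\tilde a=(a,-a)$, $\tilde b=(b,b)$ are iterates for this problem. They have the same stepsizes and the same $\mu_k$. The dimension is at most $4N$. □

## 6 Concluding Remarks

From a strictly feasible start, a fixed step fraction of order $(\log n)^{-1/2}$ gives the basic primal-dual method the $O(n\log(1/\varepsilon))$ bound of long-step path-following, with no safeguard. For symmetric positive definite problems and well-centered starts, the fraction up to which global Q-linear convergence is guaranteed lies between the orders $(\log n)^{-1/2}$ and $(\log n)^{-1/4}$.

We have not determined the exact exponent. Theorem 5.6 concerns only the decrease of the gap at every step. It gives no lower bound on the number of iterations, and it does not apply to linear programs.
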